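# Randomized testing for epidemic state estimation: sharp limits of molecular tests without serology

Claude

*Autonomous unpublished manuscript*

## Abstract

When the transmission rate of an SIR epidemic varies in time, positive molecular tests appear to say nothing about immunity, and serology has been proposed to fill the gap. Here, we ask whether the testing schedule can fill it instead. We assume a known recovery rate and test sensitivity, a bounded testing rate, an initial infected fraction bounded away from zero, and an unknown transmission rate of Hölder smoothness $\alpha$ that does not react to the schedule. With exact observations, a deterministic policy can recover the epidemic state if and only if $\alpha>2$, and a randomized policy can do so if and only if $\alpha>3/2$. In the Markov model with $N$ individuals, the minimax error in the immune fraction is of order $N^{-(2\alpha-3)/(4\alpha+6)}$ for $\alpha>3/2$, and does not tend to zero otherwise. Independent coin flips attain this rate, and no adaptive policy improves on it. Baseline serology attains $N^{-1/2}$ without any smoothness.

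## 1 Introduction

The immune fraction of a population determines how far an epidemic can still spread, but case counts do not measure it. The same infections may come from many susceptibles with few contacts, or from few susceptibles with many contacts. Acemoglu et al. (2021) made this precise for an SIR (Susceptible, Infected, Recovered) model in which individuals who test positive are isolated. They showed that, under a time-varying transmission rate, the state is not observable from molecular tests, which detect only current infections. They proposed baseline serology as the remedy.

Their argument takes a testing schedule and builds a second transmission rate that gives the same test results. This second rate depends on the schedule. In this paper, we ask whether a schedule that transmission cannot anticipate would expose the state. We show that, with bounded testing capacity, the answer depends on the Hölder smoothness $\alpha$ of transmission. Deterministic policies can succeed exactly when $\alpha>2$, and randomized policies exactly when $\alpha>3/2$. Randomization helps because an unexpected increase in testing spares some susceptibles, and the effect of this on later growth reveals how many there are.

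Our second contribution is to measure this information in a finite stochastic population. We determine the minimax error up to constant factors, both for fixed schedules and for arbitrary randomized feedback. The main difficulty is the lower bound, because a feedback policy can direct its experiments at whatever it has learned about transmission. We overcome it with a random transmission rate that can absorb the response to any policy as the epidemic unfolds. We also consider extensions to serology, delayed behavioral responses and mass testing.

Our paper is related to the literature on identifiability in epidemic models, surveyed by Cunniffe et al. (2020). Pollicott et al. (2012) and Hadeler (2011) reconstruct a time-varying transmission rate from infection data once one unknown initial value is supplied. Massonis et al. (2020) apply rank conditions to models with smooth inputs and parameters, and Villaverde et al. (2019) study how identifiability depends on the input. For constant parameters, Baek et al. (2020) and Melikechi et al. (2021) give limits on learning, and She et al. (2024) bound the effect of estimation error on the testing policy of Acemoglu et al. (2021). To our knowledge, the two thresholds and the minimax rates below are new.

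Finally, several of our tools come from other areas. Random inputs were used to remove arbitrary disturbances from linear regression by Goldenshluger and Polyak (1993) and Granichin (2004). Estimating a jump in a derivative is the idea of the regression kink design (Card et al., 2015). Our lower bounds combine the method of two priors (Tsybakov, 2009), spline quasi-interpolation (de Boor, 2001) and a sequential form of the Hellinger product argument of Kakutani (1948).

## 2 Results

### 2.1 Observability under randomized testing

We use the model of Acemoglu et al. (2021) on an interval $[0,T]$. Let $s$, $i$ and $i_d$ be the susceptible, infected-undetected and infected-detected fractions. Testing at rate $\theta(t)\le\theta_{\max}$ with sensitivity $\eta$ detects infections at rate $u(t)=\eta\theta(t)\in[0,u_{\max}]$, so that

$$
s'=-\beta(t)si,\qquad i'=(\beta(t)s-\gamma-u(t))\,i,\qquad i_d'=u(t)i-\gamma i_d. \tag{1}
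$$

The policy maker knows $\gamma$ and $u$ and observes the record $i_d(\cdot)$, with $i_d(0)=0$. The initial state $(s_0,i_0)$ and the function $\beta$ are unknown. The triple $(s_0,i_0,\beta)$ belongs to a class $\mathcal P_\alpha$ in which $s_0$ and $i_0$ are bounded below and $\log\beta$ has bounded $C^\alpha$ norm. Sections 4.1 and 4.2 give the formal definitions.

If $u>0$, the record determines $i$. Moreover,

$$
s(t)=1-r_0-c(t),\qquad c(t)=i(t)+\int_0^t(\gamma+u)\,i, \tag{2}
$$

where $r_0=1-s_0-i_0$ is the initial immune fraction. Hence $r_0$ determines $s$, and then $\beta=-s'/(si)$. The problem is to recover this one number.

**Theorem 1.** *Let $\alpha>0$, and consider the system (1) with $0\le u\le u_{\max}$ and exact observations.*

1. *There is a deterministic policy under which the system is observable on $\mathcal P_\alpha$ if and only if $\alpha>2$.*
2. *There is a randomized policy under which the system is observable on $\mathcal P_\alpha$ if and only if $\alpha>3/2$.*

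*In the positive statements, the schedule can be chosen in advance. The negative statements cover feedback policies and hold already for the recovery of $r_0$.*

Intuitively, suppose that $u$ rises by $\Delta$. This lowers $i$ directly, by a known factor. It also slows the depletion of susceptibles. When $\beta$ is smooth, the second effect makes the third derivative of the corrected prevalence jump by

$$
\Delta\,\nu^2/s,\qquad\text{where }\nu=\beta si .
$$

The incidence $\nu=i'+(\gamma+u)i$ is visible in the record, so the jump reveals $s$.

Over a time $h$, this signal has size $h^3$, while unknown variation in $\beta$ contributes $h^{\alpha+1}$. A deterministic step therefore needs $\alpha>2$. With about $1/h$ steps of random sign, the unknown contributions average out and gain a factor $h^{1/2}$. This moves the threshold to $3/2$.

### 2.2 State estimation in a finite population

We next consider the Markov version of (1) with $N$ individuals (Section 4.3), in which the policy maker sees the times of positive tests. The minimax error is

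$$
\mathcal R_N=\inf_{\text{policy},\ \hat r}\ \sup_{\mathcal P_\alpha}\ \mathbb E\,|\hat r-r_0| ,
$$

where policies may use feedback and randomization, subject to $0\le u\le u_{\max}$. We write $\mathcal R_N^{\rm fix}$ for the same quantity when $u$ must be a deterministic function of time.

**Theorem 2.** *Fix $\alpha>0$ and let $N\to\infty$.*

1. *If $\alpha>2$, then $\mathcal R_N^{\rm fix}\asymp N^{-\frac{\alpha-2}{2\alpha+2}}$. If $\alpha\le2$, then $\liminf\mathcal R_N^{\rm fix}>0$.*
2. *If $\alpha>3/2$, then $\mathcal R_N\asymp N^{-\frac{2\alpha-3}{4\alpha+6}}$. If $\alpha\le3/2$, then $\liminf\mathcal R_N>0$.*

*The rate in part 2 is attained by independent coin flips, without feedback.*

Here $\asymp$ means equality up to constant factors. For a transmission rate with Lipschitz derivative ($\alpha=2$), no fixed schedule is consistent, while a random one has error of order $N^{-1/14}$. For $\alpha=3$, the two rates are $N^{-1/8}$ and $N^{-1/6}$. The schedule and an explicit estimator are given in Section 4.4.

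### 2.3 Extensions

First, we compare these rates with baseline serology. As in Acemoglu et al. (2021), suppose that recovered-undetected individuals, including those initially immune, are identified as past infections at a known rate $\sigma>0$.

**Proposition 1.** *With serology and a constant detection rate $u>0$, there is an estimator with $\mathbb E|\hat r-r_0|=O(N^{-1/2})$, uniformly over all bounded measurable $\beta$.*

Second, transmission may react to the epidemic and to testing. The upper bounds of Theorem 2 remain valid if $\beta$ is random, its paths obey the same Hölder bound, and it reacts with a fixed positive delay. By this we mean that $\beta$ up to time $t$ plus the delay is determined by the history up to $t$. Indeed, the proof only needs $\beta$ on each short block to be determined when that block starts.

Third, we consider non-increasing transmission, the case for which Acemoglu et al. (2021) derive their optimal policy. Here the capacity bound is decisive.

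**Proposition 2.** *The negative statements of Theorems 1 and 2 for $\alpha\le3/2$ remain true if $\mathcal P_\alpha$ is restricted to non-increasing $\beta$. In contrast, suppose that a constant rate $u>0$ is supplemented by one instantaneous mass test at a uniformly random time, which isolates a fraction $\varphi\in(0,1)$ of the undetected infected. Then exact observations determine $r_0$ with probability one, for every positive, non-increasing, right-continuous $\beta$.*

## 3 Discussion

Molecular tests do contain information about immunity, and a suitable schedule extracts it when transmission is smooth enough. Our results nevertheless strengthen the case for serology. If transmission is only known to be Lipschitz, no capacity-limited policy can estimate immunity consistently. At every finite smoothness, the best molecular policy is polynomially less accurate than baseline serology.

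We close with two remarks on scope. First, the rates are asymptotic, and the constants deteriorate at low prevalence because the signal $\nu^2/s$ is quadratic in incidence. We also assumed homogeneous mixing, no reporting delay, and known $\gamma$, $\eta$ and $\alpha$.

Second, our results concern estimation, and our schedules do not enforce an infection threshold. The lower bounds apply to all capacity-limited policies, including those that do. They do not rule out good control, since the threshold policy of Acemoglu et al. (2021) depends on $s$ only through the product $\beta s$.

## 4 Materials and Methods

### 4.1 Parameter class

Let $\ell$ be the largest integer strictly smaller than $\alpha$, and set

$$
\|f\|_{C^\alpha}=\sum_{m=0}^{\ell}\sup|f^{(m)}|+\sup_{t\ne t'}\frac{|f^{(\ell)}(t)-f^{(\ell)}(t')|}{|t-t'|^{\alpha-\ell}} .
$$

Thus $\alpha=1$ means Lipschitz. For a fixed $L\ge3$, the class $\mathcal P_\alpha$ consists of the triples with

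$$
s_0,i_0\ge1/L,\qquad s_0+i_0\le1,\qquad \|\log\beta\|_{C^\alpha}\le L .
$$

Along every solution of (1) from this class, $s$ and $i$ are bounded below by a positive constant. Constants denoted by $C$ or hidden in $O(\cdot)$ may depend on $\alpha,L,T,\gamma,u_{\max}$, but not on $N$ or the policy.

### 4.2 Observability notions

A *policy* chooses $u(t)\in[0,u_{\max}]$ as a measurable function of $t$, a random seed $\omega$ and the record up to time $t$. It is *deterministic* if it ignores $\omega$. We require the closed loop to be well posed: for every seed, initial state and continuous positive $\beta$, it has a unique solution on each interval $[0,t]$, depending measurably on these data. This includes all schedules chosen in advance and all feedback rules updated on a time grid.

**Definition 1.** *The system is observable on $\mathcal P_\alpha$ under a policy if there is a measurable function of the seed and the record that, for each $(s_0,i_0,\beta)\in\mathcal P_\alpha$, returns this triple with probability one.*

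### 4.3 Stochastic model

Let $S$ and $I$ count susceptible and infected-undetected individuals, with $S(0)=\lfloor Ns_0\rfloor$ and $I(0)=\lfloor Ni_0\rfloor$. Let $D$ count detections. The transitions are

$$
\begin{aligned}
(S,I)&\to(S-1,I+1)&&\text{at rate }\beta SI/N &&\text{(infection)},\\
I&\to I-1&&\text{at rate }\gamma I&&\text{(recovery)},\\
(I,D)&\to(I-1,D+1)&&\text{at rate }uI&&\text{(detection)}.
\end{aligned}
$$

A policy is a predictable function of the seed and of $D$, and it may depend on $N$. Recoveries of detected individuals add no information, since they can be generated from the seed.

Let $(s,i)$ solve (1) on $[t,t']$ from $(S(t),I(t))/N$, with the realized $\beta$ and $u$. The jump martingales of $(S,I)/N$ have variance $O((t'-t)/N)$. Doob's and Gronwall's inequalities therefore give, for every policy,

$$
\mathbb E\sup_{[t,t']}\big(|S/N-s|+|I/N-i|\big)^2\le C(t'-t)/N . \tag{3}
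$$

### 4.4 Testing schedule and estimator

Set $\Delta=u_{\max}/4$ and $\bar u=2\Delta$. Divide $[0,T]$ into $n$ blocks $[t_k-h,t_k+h]$, where $h=T/(2n)$. Use $u=\bar u$ on the left half of block $k$ and $u=\bar u+\epsilon_k\Delta$ on its right half. In the *random schedule*, the $\epsilon_k$ are independent uniform signs. In the *fixed schedule*, they all equal one.

Choose kernels $K_m^-$ on $[-1,0]$ and $K_m^+$ on $[0,1]$, polynomial there and zero elsewhere, such that

$$
\int K_m^\pm(x)\,\frac{x^l}{l!}\,dx=\mathbf 1_{\{l=m\}},\qquad 0\le l\le\ell+3 .
$$

For a kernel $K$, write

$$
\langle K\rangle_k=\frac1h\int K\Big(\frac{t-t_k}{h}\Big)\,e^{\epsilon_k\Delta(t-t_k)_+}\,\frac{dD(t)}{Nu(t)} .
$$

We estimate $i$, $c$, $\nu$ and $Q=\nu^2/s$ at time $t_k$ by

$$
\hat i_k=\langle K_0^-\rangle_k,\qquad \hat c_k=\hat i_k+\int_0^{t_k}(\gamma+u)\frac{dD}{Nu},
$$

$$
\hat\nu_k=\frac{\langle K_1^-\rangle_k}{h}+(\gamma+\bar u)\hat i_k,\qquad \hat Q_k=\frac{\epsilon_k\langle K_3^+-K_3^-\rangle_k}{\Delta h^3}.
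$$

By (2), $(1-r_0-c)Q=\nu^2$. This suggests

$$
\hat r=\frac{\sum_k\big[(1-\hat c_k)\hat Q_k-\hat\nu_k^2\big]}{\sum_k\hat Q_k}, \tag{4}
$$

which we project onto $[0,1]$ and set to zero if the denominator vanishes. The case $N=\infty$ denotes exact observations, with $dD/N$ replaced by $ui\,dt$.

## Supplementary Materials

### S.1 Proof of the upper bounds

In this section $\alpha>3/2$ and $h\le1$, and $\|\cdot\|$ is the $L^2$ norm of a random variable. We start with the response to one step in the testing rate.

**Lemma 1.** *Let $(s,i)$ solve (1) on block $k$, and let $(s^0,z^0)$ be the solution from the same initial state with $u\equiv\bar u$. Put $z(t)=i(t)e^{\epsilon_k\Delta(t-t_k)_+}$. Then $\|z^0\|_{C^{\alpha+1}}\le C$ on the block, $z=z^0$ on its left half, and for $0\le x\le h$,*

$$
(z-z^0)(t_k+x)=\epsilon_k\Delta\,Q(t_k)\,\frac{x^3}{6}+\pi(x)+O(x^{\alpha+3}),
$$

*where $Q=\beta^2si^2$ and $\pi$ is a linear combination of $x^4,\dots,x^{\ell+3}$.*

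*Proof.* On any interval where $u$ is constant, repeated differentiation of (1) bounds the $C^{\alpha+1}$ norm of the solution. On the right half of the block,

$$
s'=-\beta sz\,e^{-\epsilon_k\Delta x},\qquad z'=(\beta s-\gamma-\bar u)z .
$$

Hence $v=(s-s^0,\ z-z^0)$ satisfies $v(0)=0$ and $v'=Av+(b,0)$, where

$$
A=\begin{pmatrix}-\beta z&-\beta s^0\\ \beta z&\beta s^0-\gamma-\bar u\end{pmatrix},\qquad b=\beta sz\,(1-e^{-\epsilon_k\Delta x}).
$$

Each entry of $A$ is a polynomial with bounded coefficients plus $O(x^\alpha)$. Similarly, $b$ is a polynomial starting with $\epsilon_k\Delta\nu(t_k)x$, plus $O(x^{\alpha+1})$.

Write $v=\sum_{m\ge0}v_m$, where $v_0=(\int_0^xb,\,0)$ and $v_{m+1}=\int_0^xAv_m$. By induction, $v_m$ is a polynomial with no terms of degree below $m+2$, plus $O(x^{m+2+\alpha})$. Also $|v_m|\le C^{m+1}x^{m+2}/m!$, so the terms with $m\ge\ell+2$ sum to $O(x^{\alpha+3})$. The second component of $v_0$ is zero, and that of $v_1$ starts with $(\beta i)(t_k)\,\epsilon_k\Delta\nu(t_k)x^3/6$. Since $\beta i\nu=Q$, the claim follows. ∎

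**Lemma 2.** *For $N\le\infty$, the estimator (4) satisfies $\mathbb E|\hat r-r_0|\le C\rho$ on $\mathcal P_\alpha$, where*

$$
\rho=\begin{cases}h^{\alpha-3/2}+h^{-3}N^{-1/2}&\text{for the random schedule},\\ h^{\alpha-2}+h^{-3}N^{-1/2}&\text{for the fixed schedule}.\end{cases}
$$

*Proof.* We may assume $\rho\le1$. Let $\mathcal F_k$ be the full history before block $k$, including the earlier signs only. Solve (1) on that block from $(S,I)(t_k-h)/N$, and let $s_k,i_k,\nu_k,Q_k$ be the values at $t_k$. These values and $z^0$ are $\mathcal F_k$-measurable, and $s_kQ_k=\nu_k^2$.

Write $dD=uI\,dt+dM$, where $M$ is a martingale. For each of our kernels $K$,

$$
\langle K\rangle_k=\int K(x)\,z(t_k+hx)\,dx+m+e .
$$

The term $m$ comes from $M$. It satisfies $\mathbb E[m\mid\mathcal F_k]=0$ and $\|m\|\le C(Nh)^{-1/2}$. The term $e$ comes from $I/N-i$, and (3) gives $\|e\|\le C(h/N)^{1/2}$.

Taylor's formula for $z^0$ and the moment conditions now yield

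$$
\|\hat i_k-i_k\|\le Ch^{5/2}\rho,\qquad \|\hat\nu_k-\nu_k\|\le Ch^{3/2}\rho .
$$

Identity (2) holds for $(S,I)/N$ up to a martingale and a rounding error, of total norm $O(N^{-1/2})$. Therefore

$$
\|1-r_0-\hat c_k-s_k\|\le Ch^{5/2}\rho .
$$

Next, Lemma 1 gives

$$
\hat Q_k=Q_k+\epsilon_kb_k+m_k+e_k,\qquad b_k=\frac1{\Delta h^3}\int(K_3^+-K_3^-)(x)\,z^0(t_k+hx)\,dx .
$$

The kernel $K_3^+-K_3^-$ annihilates polynomials of degree at most $\ell+3$, so $|b_k|\le Ch^{\alpha-2}$. The other terms satisfy $\mathbb E[m_k\mid\mathcal F_k]=0$ and

$$
\|m_k\|\le Ch^{-7/2}N^{-1/2},\qquad \|e_k\|\le C(h^\alpha+h^{-5/2}N^{-1/2})\le C\rho .
$$

In particular, $\|\hat Q_k\|\le Ch^{-1/2}$.

For the random schedule, the variables $\epsilon_kb_k+m_k$ are martingale differences of norm $O(h^{-1/2}\rho)$. For the fixed schedule, the $m_k$ are such differences and $|b_k|\le C\rho$. Since $n\asymp1/h$, in both cases

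$$
\Big\|\frac1n\sum_ky_k(\hat Q_k-Q_k)\Big\|\le C\rho \tag{S1}
$$

for any $\mathcal F_k$-measurable weights with $|y_k|\le1$.

Before projection, $(\hat r-r_0)\cdot\frac1n\sum_k\hat Q_k$ equals

$$
\frac1n\sum_k\Big[s_k(\hat Q_k-Q_k)+(1-r_0-\hat c_k-s_k)\hat Q_k+\nu_k^2-\hat\nu_k^2\Big].
$$

By (S1) and the Cauchy–Schwarz inequality, this has expected absolute value $O(\rho)$.

Finally, by (3), all the $Q_k$ exceed a positive constant outside an event of probability $O(1/N)$. By (S1) with $y_k=1$, the average of the $\hat Q_k$ then exceeds half that constant outside an event of probability $O(\rho^2)$. On the exceptional event, the projected estimator has error at most one. ∎

The upper bounds of Theorem 2 follow by taking $h\asymp N^{-1/(2\alpha+3)}$ for the random schedule and $h\asymp N^{-1/(2\alpha+2)}$ for the fixed one.

For the positive statements of Theorem 1, let $T_m=T(1-2^{-m})$ and run a fresh schedule on each interval $[T_m,T_{m+1})$. The state at $T_m$ is bounded below and independent of the new signs, so Lemma 2 applies with $N=\infty$. Choose the number of blocks so large that $1-s(T_m)-i(T_m)$ is estimated with mean error at most $2^{-m}$. This is possible with random signs if $\alpha>3/2$, and with fixed signs if $\alpha>2$.

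Subtracting the observed quantity $\int_0^{T_m}(\gamma+u)i$ gives estimates of $r_0$ with summable mean errors. They converge to $r_0$ almost surely. Equation (2) then determines $s$ and $\beta$.

### S.2 Transmission rates that hide the immune fraction

Fix a base point $(s_0,i_0,\beta_0)\in\mathcal P_\alpha$ with $\beta_0$ smooth, $s_0+i_0<1$ and $\|\log\beta_0\|_{C^\alpha}<L$. Constants may depend on this point. Let $\delta>0$ be small. For a solution $(s,i)$ of (1), define

$$
f=\log\frac{s}{s+\delta},\qquad\text{so that}\qquad f'=-\frac{\delta\beta i}{s+\delta}. \tag{S2}
$$

Then $(s+\delta,i)$ solves (1) with the same $u$ and with transmission rate $\beta e^f$. This is the substitution of Acemoglu et al. (2021). If $\beta$ has bounded Lipschitz norm, the bound $u\le u_{\max}$ gives $\|f\|_{C^2}\le C\delta$.

All our transmission rates $\beta$ will satisfy $\beta(0)=\beta_0(0)$. Thus $p(t)=f(0)+f'(0)t$ is deterministic and does not depend on the policy. The function

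$$
F(t)=\int_0^t(f-p)
$$

satisfies $F(0)=F'(0)=F''(0)=0$ and $|F'''|\le C\delta$ almost everywhere.

The rest of $f$ does depend on the policy. To conceal it, we expand $F$ in a series whose coefficients are known before the corresponding terms begin to act. Let $B$ be the cardinal B-spline of degree $\ell+4$, supported on $[0,\ell+5]$. Write $B_{jk}(t)=B(2^jt-k)$ and $t_{jk}=k2^{-j}$. We use three standard facts (de Boor, 2001): the integer translates of $B$ are linearly independent, their series represent every cubic polynomial, and $B(x)=\sum_{m=0}^{\ell+5}b_mB(2x-m)$ for some constants $b_m$.

**Lemma 3.** *For $j\ge0$ and $0\le t_{jk}\le T$ there are coefficients $d_{jk}$, each a fixed linear functional of $F|_{[0,t_{jk}]}$, such that*

$$
|d_{jk}|\le C\delta\,8^{-j},\qquad \sum_{j,k}2^{5j}d_{jk}^2\le C\delta^2 .
$$

*On $[0,T]$, the partial sums $F_J=\sum_{j\le J}\sum_kd_{jk}B_{jk}$ satisfy*

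$$
|F_J-F|\le C\delta\,8^{-J},\qquad |F_J'-F'|\le C\delta\,4^{-J}.
$$

*Proof.* Extend $F$ to $\mathbb R$ by setting $F'''=0$ outside $[0,T]$. The coefficient of $B$ in the expansion of a cubic $P$ is linear in $P$. It therefore equals $\int_{-1}^0\lambda P$ for some polynomial $\lambda$. Define

$$
c_{jk}=\int_{-1}^0\lambda(x)F(2^{-j}(k+x))\,dx,\qquad F_j=\sum_kc_{jk}B_{jk}.
$$

The map $F\mapsto F_j$ is local at scale $2^{-j}$ and reproduces cubics. Subtracting a quadratic Taylor polynomial gives the two approximation bounds.

Set $d_{0k}=c_{0k}$. Only boundedly many of these matter on $[0,T]$, and each is $O(\delta)$. For $j\ge1$, the refinement equation gives $F_j-F_{j-1}=\sum_kd_{jk}B_{jk}$ with

$$
d_{jk}=c_{jk}-\sum_{l:\ 0\le k-2l\le\ell+5}b_{k-2l}\,c_{j-1,l}=\int\mu(x)F(2^{-j}(k+x))\,dx .
$$

Here $\mu$ is bounded, is supported in $[-\ell-7,0]$, and depends only on the parity of $k$. Thus $d_{jk}$ uses $F$ only up to time $t_{jk}$, and it vanishes for $k\le0$.

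Since $F_j=F_{j-1}$ for cubics, linear independence shows that $\mu$ annihilates cubics. Three integrations by parts give

$$
2^{5j/2}d_{jk}=\int F'''\psi_{jk},\qquad \psi_{jk}(t)=2^{j/2}\psi(2^jt-k),
$$

where $\psi$ is one of two compactly supported Lipschitz functions of mean zero. This proves the bound on $|d_{jk}|$.

The last step is the usual almost-orthogonality argument (Meyer and Coifman, 1997). The mean-zero and Lipschitz properties give

$$
\Big|\int\psi_{jk}\psi_{j'k'}\Big|\le C\,2^{-3|j-j'|/2}.
$$

For given $j,k,j'$, at most $C\max(1,2^{j'-j})$ of these integrals are nonzero. Schur's test with weights $2^{-j/2}$ shows that the Gram matrix is bounded on square-summable sequences. Hence $\sum_{j\ge1,k}2^{5j}d_{jk}^2\le C\int(F''')^2\le C\delta^2$. ∎

We next show that small shifts of independent coefficients are hard to detect, even when they are chosen adaptively. Let $q(x)=\frac32(1-|x|)_+^2$, a probability density on $[-1,1]$.

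**Lemma 4.** *Consider two random experiments that follow the same rules except at finitely many steps. At step $l$, the first draws $\xi_l$ from $q$ and the second from $q(\cdot+a_l)$, where $a_l$ is a function of the earlier history. If $\sum_la_l^2\le A^2$ almost surely in the first experiment, the laws of the two histories are within $\sqrt3A$ in total variation.*

*Proof.* Assume $3A^2<1$, and let $H(a)=\int\sqrt{q(x)q(x+a)}\,dx$. Then

$$
1-H(a)\le\tfrac12a^2\int\big((\sqrt q)'\big)^2=\tfrac32a^2 .
$$

The Hellinger affinity of the two laws is $\mathbb EZ$, computed in the first experiment, where $Z=\prod_l\sqrt{q(\xi_l+a_l)/q(\xi_l)}$. Successive conditioning gives $\mathbb E[Z/\prod_lH(a_l)]=1$. Since $\prod_lH(a_l)\ge1-\frac32A^2$, we get $\mathbb EZ\ge1-\frac32A^2$. The total variation distance is at most $\sqrt{1-(\mathbb EZ)^2}\le\sqrt3A$. ∎

**The two priors.** Let $\alpha\ge3/2$, $h=2^{-J}$ and $w=\kappa h^{\alpha-3/2}$, where $\kappa$ is a small constant. When $\alpha=3/2$ we also allow $J=\infty$, with $w=\kappa$. For coefficients $\xi=(\xi_{jk})$, set

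$$
G_\xi=w\sum_{j\le J}\ \sum_{0\le t_{jk}\le T}2^{-5j/2}\,\xi_{jk}B_{jk}.
$$

If all $|\xi_{jk}|\le1$, then $\|G_\xi'\|_{C^\alpha}\le C\kappa$. Indeed, level $j$ contributes at most $Cw2^{j(\alpha-3/2)}$, which sums to $O(\kappa)$ when $\alpha>3/2$. When $\alpha=3/2$, the series for $G_\xi'$ and $G_\xi''$ converge uniformly, and

$$
|G_\xi''(t)-G_\xi''(t')|\le C\kappa\sum_j\min\big(2^{-j/2},\,2^{j/2}|t-t'|\big)\le C\kappa|t-t'|^{1/2}.
$$

We compare the hypotheses

$$
H_0:\ \big(s_0,\ i_0,\ \beta=\beta_0e^{G_\xi'}\big),\qquad H_1:\ \big(s_0+\delta,\ i_0,\ \bar\beta=\beta_0e^{p+G_{\bar\xi}'}\big).
$$

In each, the coefficients are independent with density $q$ and independent of the seed. Neither prior depends on the policy, and their values of $r_0$ differ by $\delta$. For small $\kappa$ and $\delta$, both are supported in $\mathcal P_\alpha$. When $\alpha<3/2$ we use the construction for $3/2$, whose perturbations are also small in $C^\alpha$.

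Given $\xi$ and the realized testing rate, solve (1) from $(s_0,i_0)$, compute $f$, $F$ and the $d_{jk}$, and put

$$
a_{jk}=2^{5j/2}d_{jk}/w .
$$

Each $B_{jk}'$ vanishes up to time $t_{jk}$. Hence $a_{jk}$ is determined before $\xi_{jk}$ affects the epidemic. If all $|\xi_{jk}|\le1$, Lemma 3 gives

$$
\sum_{j\le J}\sum_ka_{jk}^2\le C\delta^2/w^2 . \tag{S3}
$$

For $\bar\xi=\xi+a$ we have $G_{\bar\xi}=G_\xi+F_J$. With $\varepsilon=F_J-F$, this means

$$
\bar\beta=\beta e^{f+\varepsilon'},\qquad |\varepsilon|\le C\delta h^3,\qquad|\varepsilon'|\le C\delta h^2 . \tag{S4}
$$

In particular, $\varepsilon=0$ when $J=\infty$.

### S.3 Proof of the negative statements of Theorem 1

Let $\alpha\le2$, and fix a deterministic policy. Compute $f$ along its solution from the base point. Since $\|f\|_{C^2}\le C\delta$, the triple $(s_0+\delta,i_0,\beta_0e^f)$ belongs to $\mathcal P_\alpha$ for small $\delta$. By (S2) and well-posedness, it gives the same record as the base point, with a different $r_0$.

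Now let $\alpha\le3/2$, fix a randomized policy, and take $J=\infty$. For a finite $J'$, first draw the seed and all coefficients of level above $J'$. Then draw the remaining coefficients in order of $t_{jk}$, applying Lemma 4 to these draws. In the second experiment of that lemma, the variables $\xi_{jk}+a_{jk}$ with $j\le J'$ are independent with density $q$, and independent of $\omega$.

By (S3), the laws of $(\omega,(\xi_{jk}+a_{jk})_{j\le J'})$ and $(\omega,(\xi_{jk})_{j\le J'})$ under $H_0$ are therefore within $C\delta/\kappa$ in total variation. This bound does not depend on $J'$, so it extends to the full sequences. Choose $\delta$ to make it less than one.

Suppose that some estimator recovers $r_0$ almost surely throughout $\mathcal P_\alpha$. For $m=0,1$, let $E_m$ be the set of seeds and coefficient sequences with entries in $[-1,1]$ for which it is correct under $H_m$. By Fubini's theorem, both sets have probability one.

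The total variation bound implies that, with positive probability, $(\omega,\xi)\in E_0$ and $(\omega,\xi+a)\in E_1$. For such a pair, (S4) gives $\bar\beta=\beta e^f$, so the two seeds and records coincide. The estimator cannot then return both $r_0$ and $r_0-\delta$. ∎

### S.4 Proof of the lower bounds of Theorem 2

Fix a policy and a finite $J$. We run two epidemics, $(S,I)$ and $(\bar S,\bar I)$, from the initial states of $H_0$ and $H_1$ and with transmission rates $\beta$ and $\bar\beta$. They share one seed and one detection process $D$, and hence one testing rate $u$. The rules are as follows.

1. At time $t_{jk}$, draw $\xi_{jk}$ and set $\bar\xi_{jk}=\xi_{jk}+a_{jk}$.
2. Infections occur in both epidemics at the smaller of their two rates, and in one epidemic alone at its excess rate. The same holds for recoveries.
3. Each detection lowers both $I$ and $\bar I$ by one.

Let $c_0=\frac12i_0e^{-(\gamma+u_{\max})T}$, and let $\tau$ be the first time at which $\min(I,\bar I)\le c_0N$. We consider three laws for the history stopped at $\tau\wedge T$:

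| Law | Density of $\xi_{jk}$ | Detection rate |
|---|---|---|
| $P$ | $q$ | $uI$ |
| $P'$ | $q$ | $u\bar I$ |
| $P''$ | $q(\cdot+a_{jk})$ | $u\bar I$ |

Under $P$, the first epidemic evolves according to $H_0$. Under $P''$, each $\bar\xi_{jk}$ has density $q$ independently of the past, so the second epidemic evolves according to $H_1$. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the seed and $D$ under the two hypotheses. Continuing the relevant epidemic alone after $\tau$ shows that

$$
\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le P(\tau\le T)+\mathrm{TV}(P,P')+\mathrm{TV}(P',P''). \tag{S5}
$$

The bounds (S3) and (S4) are pathwise and the coefficients are causal, so both bounds hold up to $\tau$ under $P$ and $P'$. By Lemma 4, the last term of (S5) is at most $C\delta/w$. The next lemma controls the other two.

**Lemma 5.** *Let $\chi=N\delta^2h^6+\delta+1/N$. Then $\mathrm{KL}(P\,\|\,P')\le C\chi$ and $P(\tau\le T)\le C(1+\chi)/N$.*

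*Proof.* We work under $P$, up to time $\tau\wedge T$. Set

$$
X=\frac{\bar I-I}{N},\qquad Y=\frac{\bar S-S}{N}-\delta,\qquad g=\frac{\bar\beta\bar S\bar I-\beta SI}{N^2}.
$$

Initially $X=0$ and $|Y|\le1/N$. Detections leave $X$ and $Y$ unchanged, so

$$
dX=(g-\gamma X)\,dt+dM_1,\qquad dY=-g\,dt+dM_2 .
$$

Only unshared events contribute to the martingales $M_1$ and $M_2$. Their predictable quadratic variations thus grow at rate at most $(|g|+\gamma|X|)/N$.

Let $(s,i)$ be the solution of (1) used to define $f$, and put $\zeta=\sup(|S/N-s|+|I/N-i|)$. By (3), $\mathbb E\zeta^2\le C/N$. Since $|\bar\beta-\beta|\le C\delta$, we have $|g|\le C(\delta+|X|+|Y|)$. More precisely, (S4) gives

$$
\begin{aligned}
g&=\big(\bar\beta(s+\delta)-\beta s\big)\,i+O(|X|+|Y|+\delta\zeta)\\
&=\beta si\,\varepsilon'+O(\delta^2h^4+|X|+|Y|+\delta\zeta).
\end{aligned}
$$

The function $\beta si$ has bounded Lipschitz norm. Integration by parts therefore gives $\int_0^t\beta si\,\varepsilon'=O(\delta h^3)$.

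Let $V(t)=\mathbb E\sup_{[0,t\wedge\tau]}(X^2+Y^2)$. Doob's inequality, together with $(|X|+|Y|)/N\le X^2+Y^2+N^{-2}$, yields

$$
V(t)\le C\Big(\delta^2h^6+\frac\delta N+\frac1{N^2}\Big)+C\int_0^tV .
$$

By Gronwall's inequality, $V(T)\le C\chi/N$.

The laws $P$ and $P'$ differ only in the intensity of $D$. Before $\tau$, the ratio $I/\bar I$ is bounded above and below. The likelihood formula for point processes (Brémaud, 1981) gives

$$
\mathrm{KL}(P\,\|\,P')=\mathbb E\int_0^{\tau\wedge T}u\Big(I\log\frac I{\bar I}-I+\bar I\Big)dt\le\mathbb E\int_0^{\tau\wedge T}u\,\frac{(I-\bar I)^2}{\bar I}\,dt\le CN\,V(T).
$$

Finally, $i\ge2c_0$ throughout, so $\tau\le T$ requires $\zeta+\sup|X|\ge c_0$. Chebyshev's inequality gives the second claim. ∎

For part 2 of Theorem 2, replace $\alpha$ by $\max(\alpha,3/2)$ in the construction. Let $h$ be the largest power of $1/2$ not exceeding $N^{-1/(2\alpha+3)}$, and take $\delta=c_1h^{\alpha-3/2}$. Then

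$$
\delta/w=c_1/\kappa,\qquad \chi\le c_1^2+c_1+1/N .
$$

For small $c_1$ and large $N$, (S5), Lemma 5 and Pinsker's inequality give $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le1/2$. Every estimator therefore has error at least $\delta/2$ with probability at least $1/4$ under one of the two priors. Hence $\mathcal R_N\ge\delta/8$. This is the stated rate when $\alpha>3/2$, and a positive constant otherwise.

For part 1, fix a deterministic schedule and take $\beta=\beta_0$. Now $f$ and $F$ are deterministic, so we can compare two single parameter points, with no coefficients to draw. Lemma 5 still applies, since its proof used only (S4) and the Lipschitz bound on $\beta$.

If $\alpha>2$, take $\bar\beta=\beta_0e^{p+F_J'}$. Lemma 3 gives

$$
\|F_J'\|_{C^\alpha}\le C\delta\sum_{j\le J}2^{j(\alpha-2)}\le C\delta h^{2-\alpha}.
$$

Let $h$ be the largest power of $1/2$ not exceeding $N^{-1/(2\alpha+2)}$, and take $\delta=c_1h^{\alpha-2}$. For small $c_1$, the alternative lies in $\mathcal P_\alpha$ and $\chi\le c_1^2+c_1+1/N$.

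If $\alpha\le2$, take $\bar\beta=\beta_0e^f$ and $\delta=c_1$, so that (S4) holds with $h=0$. In both cases, the same testing argument gives $\mathcal R_N^{\rm fix}\ge\delta/8$. ∎

### S.5 Proofs of the extensions

**Proof of Proposition 1.** Let $R$ count recovered-undetected individuals, with $R(0)=N-S(0)-I(0)$. Let $D^R$ count their detections, which occur at rate $\sigma R$. Set

$$
\hat r=\frac{D^R(T)}{N\sigma T}+\frac1{NT}\int_0^T\Big(D^R(t)-\frac\gamma uD(t)\Big)dt .
$$

The process $R+D^R-R(0)$ counts recoveries of undetected individuals. It has the same compensator $\gamma\int I$ as $\gamma D/u$. Hence

$$
R+D^R-R(0)-\frac\gamma uD\qquad\text{and}\qquad D^R-\sigma\int R
$$

are martingales started at zero, each with variance $O(N)$. Substituting them in $\hat r$ shows that $\hat r-R(0)/N$ has $L^2$ norm $O(N^{-1/2})$. Since $|R(0)/N-r_0|\le2/N$, the claim follows. ∎

**Proof of Proposition 2.** For the first claim, take $\beta_0(t)=e^{-at}$ with $a>0$ small. The perturbations of $\log\beta_0$ in Section S.2 have derivatives of size $O(\kappa+\delta)$. For small $\kappa$ and $\delta$, both priors therefore consist of decreasing functions, and the proofs apply unchanged.

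For the second claim, the record determines $i$, and the right derivative of $\log i$ determines $\beta s$. A monotone function is differentiable almost everywhere, so $\beta$ is almost surely differentiable at the time $t_*$ of the mass test. Since $(\log s)'=-\beta i$, the right and left derivatives of $\log(\beta s)$ at $t_*$ differ by

$$
\beta(t_*)\,\varphi\,i(t_*-).
$$

This determines $\beta(t_*)$, and hence $s(t_*)$. Applying (2) just before $t_*$ gives $r_0$. ∎
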